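# The Price of Ideal Stock Sizes in Assortment and Trim Loss Minimization with Random Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every stock is cut into items of one type, it is natural to use only *ideal* stock sizes, whose sides are integer multiples of those of some item. Arbib and Marinelli showed by an example that this can be suboptimal. We ask what it typically costs. We draw $m$ item sizes independently from a continuous density and take requirements so large that rounding can be ignored. At most $p$ stock sizes, with $q$ widths, may be chosen in a rectangular range scaled by $N$.

For fixed $m>q$ and $N\to\infty$ we find the limit law of the minimum trim loss, with and without the restriction to ideal sizes. It is the value of a matching problem on the $k$-subsets of the items, $k=\lceil m/q\rceil$, with costs given by independent random lattices. Suppose that all items require the same area and that $p=q$ is a fixed fraction of $m$. If $N\to\infty$ and then $m\to\infty$, the restriction multiplies the trim loss by exactly $k^{1/(2k-2)}$. For unequal areas of bounded ratio this factor is an upper bound. For equal areas and $p=q=\lceil\alpha m\rceil$, $1/2<\alpha<1$, the factor $\sqrt2$ holds however $m$ and $N$ tend to infinity, and the linear relaxation of the $p$-median model is asymptotically tight.

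*Key words:* Trim Loss Minimization, Assortment Problem, $p$-Median Problem, Random Lattices, Random Matchings.

## 1 Introduction

A plant that produces its own stock material can decide which sizes to send to its cutting machines. Arbib and Marinelli [1] studied this decision in a glass works where

(i) many stock sizes are feasible, but a campaign may use only $p$ sizes and $q$ widths;

(ii) each stock is cut into unrotated copies of a single item.

They call a stock size *ideal* for an item if its width and height are integer multiples of those of the item. They also give an instance in which a size that is ideal for no item more than halves the trim loss. In the worst case the gain is unbounded.

**Example 1** Two items, of sizes $1\times(1+\delta)$ and $(1+\delta)\times1$ with $0<\delta\le1/8$, each require one unit of area. One stock size is allowed, with both sides in $[4,4.5]$. The ideal sizes are $4\times4(1+\delta)$ and its transpose, and each causes a loss of $1/3$. The square of side $4(1+\delta)$ causes a loss of $2\delta$. □

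Such examples do not tell whether non-ideal sizes matter on ordinary data. We study the question for random item sizes and large stocks. In the regimes considered, the *price of ideal stocks* turns out to be an explicit constant. For equal required areas it depends neither on the distribution of the items nor on the range of the stocks.

We first specify the model (§1.1) and review related work (§1.2). In Section 2 we express the loss of a group of items through a lattice (§2.1) and prove that different groups are asymptotically independent, even when they overlap (§2.2). This reduces the problem to a matching model (§2.3), from which we compute the price (§2.4). In §2.5 we remove the restriction on the order of the limits when areas are equal and $p=q>m/2$. Section 3 summarizes the results and compares their hypotheses with the data of [1].

### 1.1 Basic model features and specifications

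The following assumptions hold throughout.

- *Items.* The sizes $z_i=(w_i,h_i)$, $i\in I=\{1,\dots,m\}$, are independent with a common density $f$. This is continuous and positive on a compact rectangle in $(0,\infty)^2$, and zero outside it.
- *Requirements.* Item $i$ requires a net area $A_i$ in a fixed interval $[A_-,A_+]\subset(0,\infty)$. It may be any continuous function of $z_i$, for instance a constant or $d_iw_ih_i$. Requirements are *balanced* if $A_-=A_+=1$.
- *Stocks.* Every size in $N\mathcal W\times N\mathcal H$ is feasible. Here $\mathcal W=[W_0,W_1]$ and $\mathcal H=[H_0,H_1]$ are fixed nondegenerate intervals in $(0,\infty)$, and $N$ is large.

Cutting item $i$ from stocks of size $(w,h)$ causes the trim loss

$$A_i\big(e^{\lambda(w,w_i)+\lambda(h,h_i)}-1\big),\qquad \lambda(s,x)=\log\frac{s}{x\lfloor s/x\rfloor}.\tag{1}$$

This is the large-requirement limit of the loss in [1]: it neglects at most one partly used stock per item. Each item is then simply cut from its best available size.

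### 1.2 Related problems

The assortment problem goes back to Sadowski [14]. For the version above, [1] and [2] give formulations, exact algorithms and error bounds for large requirements, and [1] proves NP-hardness. We know of no probabilistic analysis of it, and of no quantitative study of the restriction to ideal sizes.

Serving a *single* group of items with one width is a problem of simultaneous Diophantine approximation. The relevant limit laws are due to Kargaev and Zhigljavsky [8] for one ratio and to Marklof [10] in general, and we use the lattice formulation of [10]. Asymptotic independence of lattices is known in other settings, such as separated times of a diagonal flow [3] and incommensurable lattices [11]. We need it for all overlapping groups at the same scale. Our proof rests on the disjointness of ergodic and trivial systems, in the sense of Furstenberg [5].

Matchings with independent random costs are studied in [17] for graphs and in [12] for hypergraphs. Our Lemma 8 uses a standard two-round exposure; see [9] for general concentration results of this kind. In the assortment problem independence cannot be assumed, since all costs are determined by $2m$ numbers.

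## 2 Problem formulation and limit laws

Let $1\le q\le p\le m$ and $q<m$. Denote by $L$ the minimum total loss with at most $p$ sizes and $q$ widths. Denote by $L^{\rm id}$ the minimum when every size must be ideal for some item.

**Problem 2** *How do $L$ and $L^{\rm id}/L$ behave for large stocks?*

The answer involves the parameters

$$k=\lceil m/q\rceil,\qquad r=m-(k-1)q,\qquad r'=\max\{0,\;r-(p-q)\},$$

$$\varepsilon=N^{-k/(k-1)},\qquad D=2k-2 .$$

Note that $1\le r\le q$ and $m-kr=(k-1)(q-r)$.

### 2.1 Formulation in terms of lattices

Let $\mu$ be the invariant probability measure on the space of unimodular lattices in $\mathbb R^k$. Write points as $(v,t)\in\mathbb R^{k-1}\times\mathbb R$, and put

$$u(y)(v,t)=(v+ty,\,t),\qquad g_N(v,t)=(N^{1/(k-1)}v,\;t/N).$$

We use three classical facts.

- **(F1)** The $\mu$-expected number of nonzero lattice points in a Borel set equals its volume [16].
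- **(F2)** For $y\ne0$, the flow $s\mapsto u(sy)$ is mixing for $\mu$ [6].
- **(F3)** If $y$ is uniform on $[0,1)^{k-1}$, then $(y,\;g_Nu(-y)\mathbb Z^k)$ converges in distribution to the product of the uniform law and $\mu$ [10, Theorem 1].

For $x\in(0,\infty)^k$ put $\kappa(x)=(x_1\cdots x_k)^{1/(k-1)}$. Let $\Lambda_N(x)$ be the unimodular lattice of the points

$$v_i=\frac{N^{1/(k-1)}(a_ix_i-a_kx_k)}{\kappa(x)}\quad(i<k),\qquad t=\frac{a_kx_k}{N},\qquad a\in\mathbb Z^k.$$

For $t\neq0$ these satisfy

$$\frac{a_ix_i}{a_kx_k}=1+\varepsilon\,\kappa(x)\,\frac{v_i}{t}.\tag{2}$$

Consider now $k$ items, labelled $1,\dots,k$, with given sizes and areas. For $y\in\mathbb R^{k-1}$ set $y_k=0$ and define

$$\ell_j(y)=\sum_{i=1}^k A_i(y_j-y_i),\qquad \|y\|=\max_j\ell_j(y),\qquad U_j=\{y:\ y_j=\max_i y_i\}.$$

For a lattice $\Lambda$ with law $\mu$, let $\Pi=\{v/t:(v,t)\in\Lambda,\ t\in\mathcal W\}$ and

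$$X_j=\kappa(w_1,\dots,w_k)\min\{\|y\|:\ y\in\Pi\cap U_j\},\qquad X=\min_jX_j .$$

Define $Y_j$ and $Y$ likewise from the heights, the interval $\mathcal H$ and an independent lattice. Finally let

$$C=X+Y,\qquad Z=\min_j(X_j+Y_j),\qquad \chi=\frac{\sum_jA_j^2}{(\sum_jA_j)^2}\in[1/k,1).$$

We shall see that $C$ is the scaled loss of the best common stock for these items, and $Z$ that of the best ideal one.

**Proposition 3**

*(a) Almost surely $0<X_j<\infty$ for all $j$, and $X=X_{j^*}$ for a unique $j^*$. The variable $X$ has no atoms. The index $j^*$ is independent of $X$, and $\mathbb P(j^*=j)=A_j/\sum_iA_i$. The same holds for $Y$.*

*(b) As $c\to0$, both $\mathbb P(X\le c)$ and $\mathbb P(Y\le c)$ are of order $c^{k-1}$, and*

$$\mathbb P(C\le c)\sim b\,c^D,\qquad \mathbb P(Z\le c)\sim\chi\, b\,c^D.$$

*These estimates are uniform in the sizes and areas, and $b$ is bounded away from $0$ and $\infty$.*

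*Proof.* Applying $u(y)$ to $\Lambda$ translates $\Pi$ by $y$. Thus $\Pi$ is a stationary, locally finite random set. By (F1) it has a finite positive intensity $\rho$, and by (F2) it is almost surely nonempty. Translates of $U_j$ increase to the whole space, so by stationarity $\Pi$ almost surely meets $U_j$. Also $0\notin\Pi$ almost surely.

(a) The field $F(y)=\min_{y'\in\Pi}\|y'-y\|$ is stationary and Lipschitz. For fixed $\Pi$, and $y$ outside countably many hyperplanes, the index $j^*(y)$ of the active form $\ell_j$ is unique and $dF=-\ell_{j^*(y)}\neq0$. In particular, level sets of $F$ are null. By stationarity, $j^*=j^*(0)$ is almost surely unique and $F(0)$ has no atoms.

Let $\psi'$ be continuous with compact support. Since $\mathbb E\,\psi(F(y))$ does not depend on $y$, differentiation at $0$ gives

$$\sum_j\mathbb E\big[\psi'(F(0))\,\mathbf 1_{j^*=j}\big]\,\ell_j=0 .$$

The $k$ forms $\ell_j$ span a space of dimension $k-1$, so their only linear relation is $\sum_jA_j\ell_j=0$. The expectations are therefore proportional to the $A_j$, which proves (a).

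(b) Let $\rho(\delta)$ be the intensity of the points of $\Pi$ with no other point within distance $\delta$. Then $\rho(\delta)\uparrow\rho$ as $\delta\downarrow 0$. For a Borel set $B$ of diameter at most $\delta$,

$$\rho(\delta)|B|\le\mathbb P(\Pi\cap B\ne\emptyset)\le\rho|B|.\tag{3}$$

In the coordinates $y_j-y_i$, $i\ne j$, the set $\{y\in U_j:\|y\|\le c\}$ is a simplex of volume $A_jc^{k-1}/((k-1)!\prod_iA_i)$. Applying (3) to these simplices and their unions gives

$$\mathbb P(X_j\le c)\sim b_wA_jc^{k-1},\qquad \mathbb P(X\le c)\sim b_w\Big(\sum_jA_j\Big)c^{k-1},\qquad b_w=\frac{\rho}{(k-1)!\prod_iA_iw_i}.$$

It also gives $\mathbb P(X_j\le c,\ X_{j'}\le c)=o(c^{k-1})$ for $j\ne j'$. The same holds for heights, with a constant $b_h$.

By convolution, $\mathbb P(C\le c)\sim bc^D$ with $b=b_wb_h(\sum_jA_j)^2/\binom{D}{k-1}$. Likewise $\mathbb P(X_j+Y_j\le c)\sim bc^DA_j^2/(\sum_iA_i)^2$. Any two of these last events intersect with probability $o(c^D)$, so summing over $j$ gives the estimate for $Z$. □

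### 2.2 An independence property

**Lemma 4** *Let $x\in(0,\infty)^n$ be a random vector with a density, and let $\mathcal F$ be a family of distinct $k$-subsets of $\{1,\dots,n\}$, $k\ge2$. As $N\to\infty$, the pair $\big(x,(\Lambda_N(x_S))_{S\in\mathcal F}\big)$ converges in distribution to the product of the law of $x$ and $\mu^{\mathcal F}$.*

*Proof.* Take first a single set $S=\{1,\dots,k\}$, and put $y_i=x_k/x_i$ and $\kappa=\kappa(x_S)$. Then

$$\Lambda_N(x_S)=\operatorname{diag}(x_1/\kappa,\dots,x_{k-1}/\kappa,\,x_k)\;g_Nu(-y)\mathbb Z^k .$$

By periodicity and approximation in $L^1$, (F3) extends to any density of $(y,x_k,\dots,x_n)$, jointly with these variables. The diagonal matrix preserves $\mu$, so the claim holds for one set.

In general, therefore, the joint laws are tight. Let $\nu$ be a subsequential limit and $\nu_x$ its conditional law given $x$. For almost every $x$, all marginals of $\nu_x$ equal $\mu$.

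Replace each $x_i$ by $x_ie^{\varepsilon s_i}$, for a fixed $s\in\mathbb R^n$. This changes the law of $x$ by $o(1)$ in total variation. For $S=\{1,\dots,k\}$ it transforms $\Lambda_N(x_S)$ by the linear map

$$v_i\mapsto\frac{\kappa}{\kappa'}\Big(e^{\varepsilon s_i}v_i+\frac{e^{\varepsilon s_i}-e^{\varepsilon s_k}}{\varepsilon\kappa}\,t\Big),\qquad t\mapsto e^{\varepsilon s_k}t,$$

where $\kappa'$ is the new value of $\kappa$. This map tends to $u\big((s_i-s_k)_{i<k}/\kappa\big)$, locally uniformly in $x$. The same computation applies to every $S$.

Take $s$ along the $j$-th axis. We conclude that almost every $\nu_x$ is invariant under a flow $T_j$ that fixes the lattices with $j\notin S$. On each lattice with $j\in S$, this flow acts as in (F2).

We show by induction on $|\mathcal F'|$ that each subfamily $\mathcal F'$ is independent under $\nu_x$. If $|\mathcal F'|\ge2$, some index $j$ lies in some but not all of its sets. Split $\mathcal F'$ into $\mathcal F_1$, the sets containing $j$, and $\mathcal F_0$, the others. By induction both parts have product laws. On $\mathcal F_1$ the flow $T_j$ is a product of mixing flows, hence ergodic. For bounded functions $\phi_0,\phi_1$ of the two parts, the mean ergodic theorem gives

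$$\int\phi_0\phi_1\,d\nu_x=\int\phi_0\cdot\frac1T\int_0^T\phi_1\circ T_j^s\,ds\;d\nu_x\;\longrightarrow\;\int\phi_0\,d\nu_x\int\phi_1\,d\nu_x .$$

The two parts are therefore independent. □

For $S\subseteq I$, let $X_S^N$ be the minimum of $\sum_{i\in S}A_i\lambda(w,w_i)$ over $w\in N\mathcal W$. For $j\in S$, let $X^N_{S,j}$ be the minimum over those $w$ that are multiples of $w_j$. Define $Y^N_S$ and $Y_{S,j}^N$ likewise.

Given the item sizes, let $X_{S,j},Y_{S,j},X_S,Y_S,C_S,Z_S,\chi_S$ be the quantities of §2.1 for the $k$-set $S$. They are built from lattices that are *independent for different $S$*.

**Corollary 5** *For fixed $m$, as $N\to\infty$, the variables $X^N_S,X^N_{S,j},Y^N_S,Y^N_{S,j}$ with $|S|=k$, divided by $\varepsilon$, converge jointly in distribution to $X_S,X_{S,j},Y_S,Y_{S,j}$. The same ratios tend in probability to $0$ if $|S|<k$, and to $\infty$ if $|S|=k+1$.*

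*Proof.* Apply Lemma 4 to the $2m$ widths and heights. By Skorokhod's representation we may assume that sizes and lattices converge almost surely. Fix $S$. Almost surely the limit lattice has no point with $t\in\{W_0,W_1\}$, and $\Pi$ has no point on the boundary of a cone $U_j$.

Take a point of the limit lattice with $t\in\mathcal W$ and $v/t\in U_j$. For large $N$ it corresponds to an integer vector $a$ for which $\max_ia_iw_i=a_jw_j$ is a feasible width. By (2), this width has value $\varepsilon(\kappa\|v/t\|+o(1))$.

Conversely, take feasible widths $w$ of value $O(\varepsilon)$ and put $a_i=\lfloor w/w_i\rfloor$. The corresponding lattice points are bounded, and any limit point $(v,t)$ has $t\in\mathcal W$. Hence $t$ is interior to $\mathcal W$, and

$$\max_{i\in S}a_iw_i\ \text{ is itself feasible for large }N.\tag{4}$$

By (2), along the subsequence the value of $w$ is at least $\varepsilon(\kappa\|v/t\|-o(1))$. If $w$ is a multiple of $w_j$, then $v/t\in U_j$. This proves the first claim.

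Applied to sets of size $n\ge2$, the same argument shows that their values, multiplied by $N^{n/(n-1)}$, have positive finite limits. Singletons have value $0$. The second claim follows. □

### 2.3 A matching model

Let $S_1,\dots,S_r$ range over pairwise disjoint $k$-subsets of $I$, and put

$$V=\min\Big\{\sum_{t\le r'}C_{S_t}+\sum_{r'<t\le r}X_{S_t}\Big\}.\tag{5}$$

If $k\ge3$, define $V^{\rm id}$ by (5) with $Z$ in place of $C$. If $k=2$, put $V^{\rm id}=\min\sum_{t\le r}Z_{S_t}$.

**Theorem 6** *For fixed $m,p,q$, as $N\to\infty$, the pair $(L/\varepsilon,\,L^{\rm id}/\varepsilon)$ converges in distribution to $(V,V^{\rm id})$.*

*Proof.* We may assume that all convergences in Corollary 5 hold almost surely. In (1) we use $e^x-1\ge x$, and $e^x-1\sim x$ as $x\to0$.

*Upper bounds.* Given $S_1,\dots,S_r$, divide the other items into $q-r$ sets of size $k-1$. Give each of these one ideal size, at a loss of $o(\varepsilon)$. Give each $S_t$ with $t\le r'$ its best size, or its best ideal size.

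For $t>r'$, give $S_t$ the width attaining $\min_jX^N_{S_t,j}$, say at the index $j$. Split $S_t$ into two nonempty parts with separate heights, which add only $o(\varepsilon)$ to the loss. In all we have used at most $q$ widths and $q+r-r'\le p$ sizes.

If $k\ge3$, the split can be chosen so that each part, together with $j$, has at most $k-1$ items. Both heights can then be multiples of $h_j$, so both sizes are ideal. If $k=2$, we make no splits in the ideal solution.

*Lower bounds.* Take a solution of loss $O(\varepsilon)$, and divide the items into $q'\le q$ classes according to the width they use. By Corollary 5, no class has more than $k$ items. Hence at least $m-(k-1)q'\ge r$ classes are *full*, that is, have exactly $k$ items. At most $p-q'$ classes use more than one size. The number of full classes that use a single size is thus at least

$$m-(k-2)q'-p\ \ge\ m-(k-2)q-p\ =\ r-(p-q).$$

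A full class $S$ loses at least $X_S^N$, and at least $X_S^N+Y_S^N$ if it uses a single size. So $\liminf L/\varepsilon\ge V$.

Suppose that all sizes are ideal, and that a size used by a full class $S$ is ideal for $j$. Then $j\in S$, since otherwise $X^N_{S\cup\{j\}}=O(\varepsilon)$. A full class with a single size therefore loses at least $\min_j(X^N_{S,j}+Y^N_{S,j})$.

If $k=2$, this bound holds for every full class $\{i,j\}$. Indeed, almost surely no two item widths have a rational ratio, so all sizes of the class are ideal for the same item, say $j$. The loss of $i$ alone then gives the bound. □

**Corollary 7** *Fix $m,p,q$ and let $N\to\infty$.*

*(a) If $k\ge3$ and $p\ge q+r$, then $L^{\rm id}/L\to1$ in probability. The condition $p\ge q+r$ holds whenever $p\ge2q$.*

*(b) If $p=q$, then with probability tending to one an optimal solution has exactly $r$ sizes that serve $k$ items. For balanced requirements, the number of ideal sizes among them is asymptotically binomial with parameters $r$ and $1/k$.*

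*(c) If $p=q=1$, the probability that the optimal size is ideal tends to $\mathbb E\,\chi_I$.*

*Proof.* In (a) we have $r'=0$, so $V^{\rm id}=V>0$.

Let $p=q$. Given the sizes, the $C_S$ are independent and have no atoms, so the optimal matching in (5) is almost surely unique. By the preceding proof, for large $N$ its sets are exactly the full classes of any optimal solution, and each uses a single size.

By (4) and optimality, the width used by such a set $S$ is a multiple of some $w_j$, $j\in S$. For large $N$ this $j$ is the unique index $j^*$ of $X_S$. The same holds for the height, and the size is ideal exactly when the two indices agree. By Proposition 3(a), given the sizes and all $X_S,Y_S$, these agreements are independent and have probabilities $\chi_S$. □

For two items with equal requirements and one stock size, the optimal size is thus non-ideal with limiting probability $1/2$.

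### 2.4 The price of ideal stocks

We use the following theorem of Johansson, Kahn and Vu [7, Corollary 2.6].

- **(F4)** Let $k$ divide $n$. If the $k$-subsets of an $n$-set are selected independently, each with probability at least $\pi_n\gg n^{-(k-1)}\log n$, then with probability tending to one they contain a perfect matching.

For costs $C=(C_S)$ on the $k$-subsets of $I$, let $\operatorname{opt}(C)$ be the minimum cost of $r$ disjoint sets.

**Lemma 8** *Fix $k\ge2$ and $\gamma>0$. Let $m\to\infty$ with $\gamma m\le r\le m/k$, and let the rates $b=(b_S)$ be bounded away from $0$ and $\infty$. There are numbers $M_m(b)=\Theta(\sqrt m)$ with the following properties.*

*(a) If the $C_S\ge0$ are independent and $\mathbb P(C_S\le c)/(b_Sc^D)\to1$, uniformly in $S$ and $0<c\le m^{-1/5}$, then $\operatorname{opt}(C)/M_m(b)\to1$ in probability.*

*(b) If $\chi_-b_S\le b'_S\le\chi_+b_S$ for all $S$, with constants $\chi_\pm>0$, then*

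$$\chi_+^{-1/D}-o(1)\le M_m(b')/M_m(b)\le\chi_-^{-1/D}+o(1).$$

*Proof.* Let $R_S=(E_S/b_S)^{1/D}$, where the $E_S$ are independent standard exponentials. Put $\tau=m^{-1/4}$, write $\operatorname{opt}_\tau$ for the optimum with all costs truncated at $\tau$, and define $M_m(b)=\mathbb E\operatorname{opt}_\tau(R)$.

*Order of magnitude.* Repeatedly take the first uncovered item and choose the cheapest set of uncovered items that contains it. Each step examines only fresh costs. With $n$ items left, its expected cost is $O(n^{-(k-1)/D})=O(n^{-1/2})$. Hence

$$\mathbb E\operatorname{opt}(R)=O(\sqrt m).\tag{6}$$

The expected number of sets of cost at most $\delta m^{-1/2}$ is $O(\delta^Dm)$, which is below $r/4$ for small $\delta$. So $M_m(b)=\Theta(\sqrt m)$.

*Concentration.* Resampling one cost increases $\operatorname{opt}_\tau$ by at most $\tau$, and only if the set belongs to the chosen optimal matching. The Efron–Stein inequality [4] bounds the variance by $r\tau^2=O(\sqrt m)$.

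*Removing the truncation.* Fix $\delta\in(0,1)$. Write $R_S=\min(R'_S,R''_S)$, where $R'$ and $R''$ are independent families of the same form with rates $(1-\delta)b$ and $\delta b$. Since $R'$ is distributed as $(1-\delta)^{-1/D}R$, with high probability

$$\operatorname{opt}_\tau(R')\le\big((1-\delta)^{-1/D}+o(1)\big)M_m(b).$$

An optimal matching for this problem has $O(m^{3/4})$ truncated sets. Remove these and further sets, $\lceil m^{4/5}\rceil$ in all. By (F4), with high probability the freed items can be matched by sets with $R''_S\le m^{-1/3}$. This adds $O(m^{7/15})=o(\sqrt m)$ to the cost.

Letting $\delta\to0$ slowly, we obtain a matching of $R$-cost $(1+o(1))M_m(b)$ in which every set costs at most $\tau$. Since $\operatorname{opt}\ge\operatorname{opt}_\tau$, part (a) holds for $R$.

For general costs, couple $C_S$ and $R_S$ by their quantiles. Then $C_S=(1+o(1))R_S$ uniformly whenever $\min(C_S,R_S)\le\tau$, so both bounds carry over to $C$.

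Finally, if $R$ is built from the same $E_S$ for $b$ and for $b'$, the ratio of the two optima lies in $[\chi_+^{-1/D},\chi_-^{-1/D}]$. Together with (a), this gives (b). □

Let $\bar\chi<1$ be the maximum of $\chi$ over $[A_-,A_+]^k$. For balanced requirements $\bar\chi=1/k$.

**Theorem 9** *Fix $0<\beta\le\alpha<1$, and let $q=\lceil\beta m\rceil$, $p=\lceil\alpha m\rceil$, $k=\lceil1/\beta\rceil$. Assume either that $\alpha=\beta$, or that $k\ge3$ and $\alpha<1-(k-2)\beta$. Then for every $\delta>0$,*

$$\lim_{m\to\infty}\ \liminf_{N\to\infty}\ \mathbb P\Big(\bar\chi^{-1/(2k-2)}-\delta<\frac{L^{\rm id}}{L}<k^{1/(2k-2)}+\delta\Big)=1 .$$

*In particular, for balanced requirements the price of ideal stocks is $k^{1/(2k-2)}$. In the same iterated limit, $L$ is of order $\sqrt m\,N^{-k/(k-1)}$.*

*Proof.* For large $m$ we have $k=\lceil m/q\rceil$, and the hypotheses make $r'$ of order $m$. By Theorem 6 it suffices to study $V$ and $V^{\rm id}$ as $m\to\infty$. Condition on the item sizes; all estimates are uniform in them.

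By Proposition 3(b), Lemma 8 applies to matchings of $r'$ sets. It applies to the costs $C_S$ with rates $b_S$, and to the costs $Z_S$ with rates $\chi_Sb_S$. As $1/k\le\chi_S\le\bar\chi$, it is enough to prove that, in probability,

$$V/M_m(b)\to1,\qquad V^{\rm id}/M_m(\chi b)\to1.\tag{7}$$

If $\alpha=\beta$, then $r=r'$ and (7) is Lemma 8(a).

Otherwise $k\ge3$ and $r-r'$ is of order $m$. The lower bounds in (7) follow by dropping the second sum in (5). For the upper bounds, choose $c_0>0$ with $\mathbb P(Y_S>c_0)\ge1/2$ for all $S$, and let

$$\mathcal G=\{S:\ X_S\le m^{-3/4},\ Y_S>c_0\}.$$

Sets belong to $\mathcal G$ independently, with probabilities $\pi_S$ of order $m^{-3(k-1)/4}$.

Put $\tilde C_S=C_S$ for $S\notin\mathcal G$. For $S\in\mathcal G$, draw $\tilde C_S$ afresh from the law of $C_S$ given $S\notin\mathcal G$. The family $\tilde C$ is independent of $\mathcal G$. Moreover $\mathbb P(\tilde C_S\le c)=\mathbb P(C_S\le c)/(1-\pi_S)$ for $c\le c_0$. By Lemma 8, an optimal matching of $r'$ sets for $\tilde C$ costs $(1+o(1))M_m(b)$.

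The expected number of its sets that lie in $\mathcal G$ is $O(m^{1-3(k-1)/4})=o(1)$. So with high probability it has the same cost for $C$.

Choose $k(r-r')$ uncovered items, looking only at $\tilde C$. By (F4), with high probability $\mathcal G$ contains a perfect matching on them. Its total $X$-cost is at most $m^{1/4}=o(\sqrt m)$. The same argument applies to $Z$, since $Z_S\ge Y_S$. □

For $k\ge3$ the price therefore jumps across the line $\alpha=1-(k-2)\beta$. Above that line $r'=0$ for large $m$, and Corollary 7(a) applies.

### 2.5 A note on the order of the limits

Theorem 9 lets $N$ grow first. For balanced requirements and $p=q>m/2$ this is unnecessary.

For a finite list $J$ of feasible sizes, let $c_{ij}$ be the loss (1) of item $i$ on size $j$. Let $\mathrm{LP}(J)$ be the value of the $p$-median relaxation

$$\min\Big\{\sum_{i,j}c_{ij}y_{ij}:\ \sum_jy_{ij}=1,\ \ 0\le y_{ij}\le y_j,\ \ \sum_jy_j\le p\Big\}.$$

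**Theorem 10** *Let requirements be balanced and $p=q=\lceil\alpha m\rceil$, with $1/2<\alpha<1$. There is a constant $c^*\in(0,\infty)$, depending on $\alpha,f,\mathcal W,\mathcal H$, such that, as $m,N\to\infty$ at arbitrary relative rates,*

$$\frac{N^2L}{\sqrt m}\to c^*,\qquad \frac{N^2L^{\rm id}}{\sqrt m}\to\sqrt2\,c^*\qquad\text{in probability.}$$

*Moreover $\mathrm{LP}(J)/L\to1$ in probability, uniformly over all lists $J$ that contain an optimal assortment.*

*Proof.* Here $k=2$ and $r=m-p$. Put $\sigma=N^{-2}m^{-1/2}$.

A *link* between sizes $(w,h)$ and $(w',h')$ consists of positive integers $a,a',n,n'$ for which the stock $(\max(aw,a'w'),\max(nh,n'h'))$ is feasible. Its offsets are $\xi=\log(aw/a'w')$ and $\eta=\log(nh/n'h')$, and its *cost* is $(|\xi|+|\eta|)/\sigma$.

For fixed $\theta$, let $G_\theta$ join two items if they have a link of cost at most $\theta$. Distinct fractions with terms $O(N)$ are $\Omega(N^{-2})$ apart, and $N^{-2}\gg\sigma$. So the offsets of an edge are unique. An edge of cost $c$ gives a common stock with loss $(1+o(1))\sigma c$. Almost surely this stock is ideal exactly when $\xi\eta>0$, and we then call the edge *ideal*.

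*Step 1: neighbours.* Fix $z=(w,h)$. A reduced fraction $a/a'$ has a representative whose numerator times $w$ lies in $N\mathcal W$ exactly when $aw/N\in T=\bigcup_{n\ge1}\mathcal W/n$. The set $T$ is a finite union of intervals.

Coprime pairs have density $6/\pi^2$. Hence the corresponding points $aw/a'$ have asymptotic density $\rho_wN^2/(ww'^2)$ near $w'$, where $\rho_w=(6/\pi^2)\int_Tt\,dt$. Imposing feasibility on $\max(aw,a'w')$ instead affects only $O(N)$ fractions. Around each such point $|dw'|=w'|d\xi|$. The same count applies to heights, with a constant $\rho_h$.

Consequently, the expected measure of the neighbours $z'$ of $z$ and their scaled offsets converges weakly, uniformly in $z$, to

$$\frac{\rho_w\rho_h}{wh\,w'h'}\,f(z')\,dz'\,d\xi\,d\eta .$$

In terms of costs, this is

$$\Gamma(z,z')f(z')\,dz'\,d(c^2),\qquad \Gamma(z,z')=\frac{2\rho_w\rho_h}{wh\,w'h'},\tag{8}$$

with each edge ideal with probability $1/2$, independently of $z'$ and $c$.

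*Step 2: short cycles.* We claim that, for fixed $\ell\ge3$,

$$\mathbb P(1,\dots,\ell\text{ form a cycle of }G_\theta)=o(m^{-(\ell-1)}).\tag{9}$$

Let $F_N=\{\log(a/a'):1\le a,a'\le KN\}$, with $K$ large enough to include all links. Its $O(N^2)$ points are at least $(KN)^{-2}$ apart. Let $B-1$ bound the differences of the log-widths of items. Let $\mathcal N(\delta)$ count the $(\ell-1)$-tuples from $F_N\cap[-B,B]$ whose sum is within $\delta N^{-2}$ of $F_N$.

On a cycle, the first $\ell-1$ differences of log-widths lie within $\theta\sigma$ of a tuple counted by $\mathcal N(\ell\theta m^{-1/2})$. The corresponding differences of log-heights lie within $\theta\sigma$ of $F_N$. Since $f$ is bounded, the probability in (9) is

$$O\big(\mathcal N(\ell\theta m^{-1/2})\,\sigma^{\ell-1}(N^2\sigma)^{\ell-1}\big)=O\big(\mathcal N(\ell\theta m^{-1/2})\,N^{-2(\ell-1)}\,m^{-(\ell-1)}\big).$$

To bound $\mathcal N$, fix a small $\delta>0$ and take $x_1,\dots,x_\ell$ independent and uniform on $[-2\ell B,2\ell B]$. For each tuple counted by $\mathcal N(\delta)$, consider the event that the first $\ell-1$ differences are within $\delta N^{-2}$ of its entries. These events are disjoint, and each has probability $\Omega((\delta N^{-2})^{\ell-1})$.

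On each of them, all $\ell$ cyclic differences are within $\ell\delta N^{-2}$ of $F_N$. Every one of the $\ell$ lattices $\Lambda_N(e^{x_i},e^{x_{i+1}})$, with indices modulo $\ell$, then has a nonzero point in a fixed compact rectangle of area $O(\delta)$. By Lemma 4 and (F1), this has limiting probability $O(\delta^\ell)$. Thus $\limsup_NN^{-2(\ell-1)}\mathcal N(\delta)=O(\delta)$. As $\mathcal N$ is monotone and $\delta$ is arbitrary, (9) follows.

*Step 3: the matching value.* Explore $G_\theta$ breadth-first from an item, to a fixed depth. Each vertex has a neighbourhood of probability $O(1/m)$ in the space of sizes. We may therefore couple the exploration with the branching process in which a size $z$ has Poisson offspring of intensity $mf$ on its neighbourhood. Apart from an error $o(1)$, the coupling fails only if two individuals that are not parent and child have adjacent sizes.

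Adjacency is symmetric and mean degrees are bounded, so each generation has intensity $O(f)$. The expected number of such pairs is thus at most a constant times a finite sum of terms $m^{\ell-1}\mathbb P(1,\dots,\ell\text{ form a cycle})$. By (9) this is $o(1)$. Hence $G_\theta$ converges locally to the Poisson tree with offspring intensity (8), restricted to $c\le\theta$.

Let $\Phi(\theta)$ be the maximum weight of a matching in $G_\theta$, where an edge of cost $c$ has weight $\theta-c$. Define $\Phi^{\rm id}(\theta)$ using only ideal edges.

For bounded degrees and weights, and any $\delta>0$, there is a randomized rule that decides each edge from a neighbourhood of bounded radius and yields a matching of expected weight within $\delta m$ of the maximum [13]. (For a bounded number of rounds, give random priorities to short alternating paths and cycles, and apply each improving one that outranks all those it meets.)

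Delete vertices of large degree, round the weights, and apply this rule. It follows that $\mathbb E\Phi(\theta)/m$ has a limit $\varphi(\theta)$ that depends only on the limiting tree. Changing one item changes $\Phi(\theta)$ by at most $\theta$, so $\Phi(\theta)/m\to\varphi(\theta)$ in probability.

Halving the intensity (8) is the same as multiplying all costs by $\sqrt2$. Therefore

$$\Phi^{\rm id}(\theta)/m\ \to\ \sqrt2\,\varphi(\theta/\sqrt2).\tag{10}$$

The function $\varphi$ is convex, and $\varphi(\theta)=O(\theta^3)$ by (8). The costs $\sqrt m\,R_S$ of Lemma 8, with $k=2$ and rates $\Gamma(z_i,z_{i'})$, give the same limiting tree. So (6), applied with $\lfloor m/2\rfloor$ pairs, gives $\varphi(\theta)\ge\theta/2-O(1)$. As $1-\alpha<1/2$, the constant

$$c^*=\max_{\theta\ge0}\{(1-\alpha)\theta-\varphi(\theta)\}$$

is finite and positive. By (10), its analogue for ideal edges is $\sqrt2\,c^*$.

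*Step 4: upper bounds.* Choose $\theta_0$ with $\varphi(\theta_0)>(1-\alpha)\theta_0$. With high probability, a matching attaining $\Phi(\theta_0)$ has more than $r$ edges.

The minimum cost of a matching with $t$ edges in $G_{\theta_0}$ is convex in $t$: exchange an augmenting path between optimal matchings with $t-1$ and $t+1$ edges. Its value at $t=r$ is therefore $\max_{\theta\le\theta_0}\{\theta r-\Phi(\theta)\}$. Since $\Phi/m$ is $\frac12$-Lipschitz, this value is $(c^*+o(1))m$.

Give each matched pair its common stock, and every other item an ideal size of its own. This uses at most $m-r=p$ sizes, so $L\le(c^*+o(1))m\sigma$. Likewise $L^{\rm id}\le(\sqrt2c^*+o(1))m\sigma$.

*Step 5: lower bounds.* Take any list $J$ and any feasible solution of the relaxation. Decompose each vector $(y_{ij})_{i\in I}$ into its level sets. This gives weights $\omega(j,S)\ge0$ on nonempty sets $S$, with the same total cost, total weight at most $p$, and weight exactly one on each item. Hence $\sum\omega(j,S)(|S|-1)\ge r$. For any $\theta>0$, the cost divided by $\sigma$ is thus at least

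$$\theta r-\sum\omega(j,S)\,g(j,S)^+,\qquad g(j,S)=\theta(|S|-1)-\sum_{i\in S}c_{ij}/\sigma .\tag{11}$$

Call $i$ *exceptional* if it lies on a triangle of $G_{2\theta}$, or if $\lambda(NW_0,w_i)\le\theta\sigma$ or $\lambda(NH_0,h_i)\le\theta\sigma$. The last two events have probability $O(N\sigma)=o(1)$. With (9), this shows that there are $o(m)$ exceptional items with high probability.

Delete from each $S$ the items with $c_{ij}>\theta\sigma$, which does not decrease $g$. Then delete the exceptional items, which decreases the sum in (11) by $o(m)$.

For a remaining item, the largest multiples of its sides that fit in stock $j$ lie in the feasible range; otherwise the item would be exceptional. Any two remaining items of $S$ therefore have a link of cost at most $(c_{ij}+c_{i'j})/\sigma\le2\theta$. As neither lies on a triangle, $|S|\le2$. The sum in (11) is thus at most $o(m)$ plus the maximum weight of a *fractional* matching in $G_\theta$.

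An optimal fractional matching can be taken to consist of a matching and disjoint odd cycles with values $1/2$ [15]. Rounding it loses at most $\theta$ per cycle. By (9), the number of these cycles is at most $m/\ell+o(m)$ for every $\ell$. So the sum in (11) is at most $\Phi(\theta)+o(m)$. Choosing $\theta$ to attain $c^*$ gives $\mathrm{LP}(J)\ge(c^*-o(1))m\sigma$ for all $J$ simultaneously. This yields the claims on $L$ and $\mathrm{LP}(J)$.

Finally, suppose that $J$ contains only ideal sizes. Let the pair $\{i,i'\}$ remain at a size that is ideal for item $l$. If $l\notin\{i,i'\}$, the three items form a triangle of $G_{2\theta}$, which is impossible. Hence the edge $\{i,i'\}$ is ideal. The argument then applies with $\Phi^{\rm id}$ and gives $L^{\rm id}\ge(\sqrt2c^*-o(1))m\sigma$. □

## 3 Summary and comparison with the plant data

Table 1 collects the limiting values of $L^{\rm id}/L$. In the rows where $m$ grows, $p=\lceil\alpha m\rceil$ and $q=\lceil\beta m\rceil$.

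| Constraints | Requirements | Limit | Price |
|---|---|---|---|
| $1/2<\alpha=\beta<1$ | balanced | $m,N\to\infty$ at any rates | $\sqrt2$ |
| $\alpha=\beta<1$, or $k\ge3$ and $\alpha<1-(k-2)\beta$ | balanced | $N\to\infty$, then $m\to\infty$ | $k^{1/(2k-2)}$ |
| as above | bounded ratio | $N\to\infty$, then $m\to\infty$ | between $\bar\chi^{-1/(2k-2)}$ and $k^{1/(2k-2)}$ |
| $k\ge3$ and $p\ge q+r$ | bounded ratio | $m$ fixed, $N\to\infty$ | $1$ |

*Table 1. The price of ideal stocks. For $k=2,3,4$, the factor $k^{1/(2k-2)}$ is about $1.414$, $1.316$, $1.260$.*

Nine of the ten instances in [1] have $k\ge3$ and $p\ge2q$, as in the last row, where the limit on widths alone determines the leading loss. The remaining instance has $m=4$ and $p=q=3$, the setting of Corollary 7(b). Stocks in that plant hold only tens of items, however, and our results come with no rate of convergence. They therefore give no numerical prediction for those instances. We also leave open whether the factor $k^{1/(2k-2)}$ persists for $k\ge3$ when $m$ and $N$ grow at arbitrary relative rates.

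## References

[1] C. Arbib, F. Marinelli, A $p$-median model for assortment and trim loss minimization with an application to the glass industry, manuscript, Università dell'Aquila, 2004.

[2] C. Arbib, F. Marinelli, Exact and asymptotically exact solutions for a class of assortment problems, *INFORMS J. Comput.* 21 (2009).

[3] M. Björklund, R. Fregoli, A. Gorodnik, Decorrelation estimates for translated measures under diagonal flows, arXiv:2311.11942.

[4] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] H. Furstenberg, Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation, *Math. Systems Theory* 1 (1967) 1–49.

[6] R. Howe, C. C. Moore, Asymptotic properties of unitary representations, *J. Funct. Anal.* 32 (1979) 72–96.

[7] A. Johansson, J. Kahn, V. Vu, Factors in random graphs, *Random Structures Algorithms* 33 (2008) 1–28.

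[8] P. P. Kargaev, A. A. Zhigljavsky, Asymptotic distribution of the distance function to the Farey points, *J. Number Theory* 65 (1997) 130–149.

[9] J. Larsson Danielsson, A concentration inequality for random combinatorial optimisation problems, arXiv:2407.12672.

[10] J. Marklof, Fine-scale statistics for the multidimensional Farey sequence, arXiv:1207.0954.

[11] J. Marklof, A. Strömbergsson, Power-law distributions for the free path length in Lorentz gases, *J. Stat. Phys.* 155 (2014).

[12] O. C. Martin, M. Mézard, O. Rivoire, Random multi-index matching problems, arXiv:cond-mat/0507180.

[13] H. N. Nguyen, K. Onak, Constant-time approximation algorithms via local improvements, *Proc. FOCS* (2008) 327–336.

[14] W. Sadowski, A few remarks on the assortment problem, *Management Sci.* 6 (1959).

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

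[16] C. L. Siegel, A mean value theorem in geometry of numbers, *Ann. of Math.* 46 (1945) 340–347.

[17] J. Wästlund, Replica symmetry of the minimum matching, *Ann. of Math.* 175 (2012) 1061–1091.
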